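# Near-Optimally Competitive Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study independence testing with no distance parameter. The benchmark is an oracle that knows the joint distribution, uses $n$ samples, and ignores the names of the symbols. How many samples does one test need in order to detect every dependence that such an oracle detects?

For $k\times k$ tables with at most $n$ cells, the answer is $\widetilde\Theta(n\min\{k,n^{1/3}\})$. The cost stops growing at $n^{4/3}$, whereas distance-based guarantees reach $n^{3/2}$. For $d$ variables the cost stops at $n^{1+d/6}$, for all tables with at most $n^{(d+1)/3}$ cells. Our test is efficient and needs no assumption on the marginals. It remains polynomially competitive on larger alphabets, including infinite ones, but there our upper and lower bounds do not match.

## 1 INTRODUCTION

Independence testing is the task of deciding from samples whether a joint distribution is the product of its marginals. The usual guarantee fixes a metric and promises to reject whatever is far from independent in that metric. Competitive testing instead asks for a test that rejects each distribution nearly as early as a test designed for it (Acharya et al., 2011, 2012).

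Blanc, Canonne and Waingarten (2025) showed that uniformity can be tested in this sense with polylogarithmic overhead. They asked which other properties can, and singled out properties that are invariant under only some relabelings of the domain. Independence is a basic case: it survives permutations of the rows and of the columns of a table, but not arbitrary permutations of the cells. We determine its overhead.

### 1.1 Problem Definition and Motivation

Fix $d\ge2$. A sample is a *cell* $x=(x_1,\dots,x_d)$, with each coordinate in an alphabet of size $k\in\{2,3,\dots,\infty\}$. A test maps a sequence of samples to a rejection probability. It is *symmetric* if this probability is unchanged when the alphabet of any one coordinate is permuted. It is *valid* if it rejects every product distribution with probability at most $1/3$.

**Definition 1.1 (Detectable Distribution).** A distribution $p$ is *$n$-detectable* if some valid symmetric test on $n$ samples rejects $p$ with probability at least $2/3$. This test may depend on $p$, and we call it the *oracle*.

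**Definition 1.2 (Competitive Sample Complexity).** $N_d(n,k)$ is the least $N$ for which one valid test on $N$ samples rejects every $n$-detectable distribution with probability at least $2/3$.

Although the oracle ignores names, it can recognize some symbols by their frequencies.

**Example 1.3.** Let $h\le k$ be even and at most a small multiple of $n^{1/3}$. Let $\pi(a)\propto(h+a)^2$ on $\{1,\dots,h\}$. Perturb each cell of $\pi^{\otimes d}$ by $\pm\Theta(h^{-d}n^{-1/2})$, with random signs that preserve the marginals.

The expected counts of these symbols are many standard deviations apart. The oracle therefore recovers most names and correlates the data with the known signs, which takes $n$ samples. Without the signs, $\Omega(nh^{d/2})$ samples are necessary. Appendix B proves both claims.

Throughout, $n$ is sufficiently large. The constants $c,C$ and those hidden in $\lesssim$ depend only on $d$.

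### 1.2 Our Results

1. We determine the competitive sample complexity up to logarithms for all tables with at most $n^{(d+1)/3}$ cells.

**Theorem 1.4.** *For every $2\le k\le\infty$,*
$$n\min\{k,n^{1/3}\}^{d/2}\ \lesssim\ N_d(n,k)\ \lesssim\ n\min\Big\{k,\ n^{1/3}+k^{\frac d{d+1}},\ n^{\frac{2d}{d+1}}\Big\}^{d/2}\log^{7d+1}n .$$
*In particular, if $k^d\le n^{(d+1)/3}$, then*
$$N_d(n,k)=\widetilde\Theta\big(n\min\{k,n^{1/3}\}^{d/2}\big).$$

For two variables, this covers the whole classical regime in which there are at least as many samples as cells.

2. The upper bound is polynomial in $n$ for every alphabet. For example, $N_2(n,\infty)=\widetilde O(n^{7/3})$.

3. The test runs in polynomial time, and it has a sequential version that does not need to know $n$.

## 2 RELATED WORK

We are not aware of an earlier competitive analysis of independence testing. The nearest work concerns (i) competitive tests for other properties, (ii) worst-case independence testing, and (iii) methods for proving indistinguishability.

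Acharya et al. (2011, 2012) introduced competitive closeness testing and proved the bounds $\widetilde O(n^{3/2})$ and $\widetilde\Omega(n^{7/6})$. Closeness is essentially independence of two variables, one of which is a fair bit. Example 1.3 carries their idea of symbols recognizable by frequency over to several coordinates, and its analysis uses the random-sign argument of Paninski (2008). Blanc et al. (2025) treated uniformity. In these problems only one large alphabet is relabeled. Here several are relabeled at once, and each can reveal information about the others.

Worst-case independence testing goes back to Batu et al. (2001). Optimal rates in total variation are due to Acharya, Daskalakis and Kamath (2015) and Diakonikolas and Kane (2016). An $n$-detectable distribution has squared Hellinger distance $\Omega(1/n)$ from the product of its marginals. Testers for that distance therefore give $N_2(n,k)=\widetilde O(nk)$ (see Seyfried, Sen and Tomamichel, 2025). Our subroutine is a weighted form of the statistic of Chan et al. (2014).

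Han and Niles-Weed (2024) bound divergences between mixtures over one permutation, using permanents. We use only transpositions. Our swap lemma separates a law from the part it shares with its relabelings, as in the privacy blanket of Balle et al. (2019). The product form of its conclusion resembles information-percolation bounds (Polyanskiy and Wu, 2020). We also bound an instance-optimal procedure by comparing both hypotheses with an averaged one, as Zhou, Price and Nguyen (2025) do in active logistic regression.

## 3 ALGORITHM: FIRST ATTEMPT

We start with a $\chi^2$-type test. Proofs appear in Appendix A.

Put $m=2n$ and $\ell=\log m$. Let $q$ be the product of the marginals $p_1,\dots,p_d$ of $p$, and write
$$\lambda=mp,\qquad \mu=mq,\qquad \Delta=\lambda-\mu,\qquad \rho_i(a)=m\,p_i(a).$$
We call $\rho_i(a)$ the *rate* of the symbol $a$. For a nonnegative array $\nu$, let $\mathbb E_\nu$ denote expectation over a table $G$ with independent entries $G_x\sim\mathrm{Poi}(\nu_x)$.

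Until Section 6 we make the following assumption, with a parameter $2\le\kappa\le m^2$.

**Assumption 3.1 (Regularity).** Each alphabet has at most $C\kappa$ symbols, one of which is marked $*$. Every rate is at least $c/\sqrt\kappa$. For each rate $\rho$, the algorithm knows an estimate $\hat\rho\in[\rho/2,2\rho]$ with $(\sqrt{\hat\rho}-\sqrt\rho)^2\le\kappa^{-1/2}$.

A function $\varphi$ from tables to $[0,1]$ is *invariant* if it is unchanged by permuting the unmarked symbols of any coordinate. For a family $\mathcal R$ of disjoint nonempty sets of cells, define the *discrepancy*
$$D(\mathcal R)=\sum_{R\in\mathcal R}\psi\big(\Delta(R),\mu(R)\big),\qquad \psi(e,a)=\frac{e^2}{a+|e|}.$$
Let $\hat\mu_x=m\prod_i(\hat\rho_i(x_i)/m)$. A sample from $q$ can be assembled from $d$ samples of $p$ by taking one coordinate from each.

> **Algorithm 1: Check$(\mathcal R,L)$**
>
> 1. Set $b=|\mathcal R|$ and $u_R=L\hat\mu(R)+b^{-1/2}$.
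> 2. Independently draw $\mathrm{Poi}(mL)$ samples from each of $p$ and $q$. Let $U_R$ and $V_R$ be their counts in $R$.
> 3. Compute $Z=\sum_R\big((U_R-V_R)^2-U_R-V_R\big)/u_R$.
> 4. Run steps 2–3 a total of $C\ell$ times. Reject if most runs have $Z>C_0\sqrt b/2$.

**Lemma 3.2.** *For suitable constants $C_0,C_1$, each of the following holds with probability at least $1-m^{-3d}$. If $p=q$, Check accepts. If $D(\mathcal R)>C_1\sqrt{|\mathcal R|}/L$, Check rejects.*

Call $\mathcal R$ *quiet* if $D(\mathcal R)\le C_1\sqrt{|\mathcal R|}/L$.

### 3.1 Analysis Attempt

Take $\mathcal R$ to be the family of all single cells, and $L=C\kappa^{d/2}$. If $\mathcal R$ is quiet, Lemmas C.1(a) and C.2 show that every $\varphi$ with values in $[0,1]$ satisfies
$$|\mathbb E_\lambda\varphi-\mathbb E_\mu\varphi|\le\sqrt{2D(\mathcal R)}<1/4. \tag{1}$$
This gives overhead $\widetilde O(\kappa^{d/2})$ without using symmetry. Three obstacles stand in the way of doing better.

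1. Symbols with different rates are only approximately interchangeable.
2. The dependence itself can identify a symbol, and relabelings of different coordinates act on common cells.
3. The rates of rare symbols cannot be estimated.

## 4 ALGORITHM: REFINEMENT

In Sections 4 and 5, assume also that $\kappa\ge m^{(d+1)/(3d)}$. Set
$$B=\kappa^{d/(d+1)},\qquad w_*=\kappa^{-1/(2d+2)},\qquad L=CB^{d/2}\ell^{7d}.$$
Then $B\ge m^{1/3}$, $w_*\ge m^{-1/3}$ and $w_*\sqrt\kappa=\sqrt B$.

### 4.1 Clustering

For the first obstacle, we merge the symbols of each coordinate in stages, beginning with those whose rates are closest.

Let $j_*$ be the least integer with $4^{-j_*}\le w_*$. For $0\le j\le j_*$, divide the symbols into *$j$-bands*. The symbol $*$ is a band by itself, and so is each symbol with $\hat\rho\ge m^{2/3}$. Two other symbols share a band when they agree in both $\lfloor2^j\sqrt{\hat\rho}\rfloor$ and $\lfloor\log_2\hat\rho\rfloor$.

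Start from the partition $\mathcal P_0$ into singletons. For $j=j_*,\dots,0$, and within each $j$ for $a=0,\dots,\lceil\log_2(C\kappa)\rceil$, perform one *stage*: inside every $j$-band, pair up as many clusters of size $2^a$ as possible, and merge each pair.

Number the stages $s=0,\dots,S-1$. Stage $s$ turns $\mathcal P_s$ into $\mathcal P_{s+1}$ and has weight $w_s=4^{-j}$. Put $w_S=1$.

**Lemma 4.1.** *We have $S\lesssim\ell^2$, and the following hold.*

*(a) Rates in one cluster differ by a factor of at most $8$. A cluster with several symbols avoids $*$ and has all rates at most $2m^{2/3}$.*

*(b) If $a,a'$ lie in two clusters merged at stage $s$, then $(\sqrt{\rho(a)}-\sqrt{\rho(a')})^2\lesssim w_s$.*

*(c) For $0\le s\le S$, we have $w_*/4\le w_s\le1$ and $w_s\sqrt{|\mathcal P_s|}\lesssim\sqrt{B\ell}$.*

For $\mathbf s\in\{0,\dots,S\}^d$, let $\mathcal P_{\mathbf s}$ be the product partition of the cells that uses $\mathcal P_{s_i}$ in coordinate $i$.

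### 4.2 Fibers

For the second obstacle, we check that the dependence is not concentrated on a few symbols. Given a nonempty $J\subseteq[d]$ and values $x_J$, the corresponding *$J$-fiber* is the family of single cells $y$ with $y_J=x_J$. When $d=2$, the fibers are the rows, the columns and the individual cells.

> **Algorithm 2: Competitive Test on a Regular Instance**
>
> 1. Build the partitions $\mathcal P_{\mathbf s}$.
> 2. Run Check$(\mathcal R,L)$ on every $\mathcal P_{\mathbf s}$ and every fiber, using the same samples for all calls.
> 3. Reject if any call rejects.

### 4.3 Pooling

For the third obstacle, we replace all rare symbols by $*$. The threshold is low enough that the oracle is unlikely to see any of them twice. Section 6.1 makes this precise.

## 5 ANALYSIS OF ALGORITHM 2

We show that when all checked families are quiet, no invariant $\varphi$ separates $\lambda$ from $\mu$. We move from one array to the other and bound the derivative of $\mathbb E_\nu\varphi$. Its gradient is
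$$\Psi_x=\mathbb E_\nu[\varphi(G+\mathbf 1_x)-\varphi(G)].$$
Without symmetry, the available bound in a direction $E$ is $\langle E,\Psi\rangle^2\le\sum_xE_x^2/\nu_x$. Our main lemma gains one small factor for each coordinate in which $E$ is antisymmetric.

**Lemma 5.1 (Swap Lemma).** *Let $\nu>0$, let $\varphi$ be invariant, and let $I\subseteq[d]$. For $i\in I$, let $\sigma_i$ be an involution of the $i$th alphabet that fixes $*$, and let $\omega_i\in(0,1]$. Write $\omega_J=\prod_{i\in J}\omega_i$. Suppose that*
$$\sum_{y:\,y_J=x_J}\big(\sqrt{\nu_y}-\sqrt{\nu_{\sigma_iy}}\big)^2\lesssim\omega_J \tag{2}$$
*whenever $i\in J\subseteq I$ and $\sigma_jx_j\ne x_j$ for all $j\in J$. Let $\underline\nu_x$ be the minimum of $\nu$ over the orbit of $x$ under the $\sigma_i$. If $E_{\sigma_ix}=-E_x$ for all $i\in I$ and all $x$, then*
$$\langle E,\Psi\rangle^2\lesssim\omega_I\sum_x\frac{E_x^2}{\underline\nu_x}.$$

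To apply the lemma, we split $\Delta$ into antisymmetric pieces, as in a Haar expansion. In one coordinate, let $\Pi_s$ average uniformly over the clusters of $\mathcal P_s$. For $s<S$, choose an involution $\sigma^{(s)}$ that exchanges the two clusters of each pair merged at stage $s$ and fixes all other symbols. Then $\Pi_{s+1}=\frac12(\mathrm{Id}+\sigma^{(s)})\Pi_s$. Define
$$T_s=\Pi_s-\Pi_{s+1}=\tfrac12(\mathrm{Id}-\sigma^{(s)})\Pi_s\quad(s<S),\qquad T_S=\Pi_S.$$
Put $\Pi_{\mathbf s}=\bigotimes_i\Pi_{s_i}$ and $\Delta^{\mathbf s}=(\bigotimes_iT_{s_i})\Delta$. Telescoping gives
$$\Pi_{\mathbf s}\Delta=\sum_{\mathbf t\ge\mathbf s}\Delta^{\mathbf t},\qquad \Pi_{\mathbf 0}\Delta=\Delta. \tag{3}$$
To each $\mathbf s$ we attach $I=\{i:s_i<S\}$, the involutions $\sigma_i=\sigma^{(s_i)}$, and the weights $\omega_i=w_{s_i}$. The piece $\Delta^{\mathbf s}$ is antisymmetric under these involutions.

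On the straight segment from $\mu$ to $\lambda$, the denominators $\underline\nu$ may be too small. We therefore pass through the averaged array
$$\bar\lambda=\mu+\gamma\sum_{\mathbf s}\Pi_{\mathbf s}\Delta,\qquad \gamma=\frac1{2\cdot8^d(S+1)^d}.$$

**Lemma 5.2.** *Suppose all fibers are quiet. For $\theta\in(0,1]$, let $\nu$ be $\theta\bar\lambda+(1-\theta)\lambda$ or $\theta\bar\lambda+(1-\theta)\mu$. Then $\nu>0$. For every $\mathbf s$, condition (2) holds and*
$$\sum_x\frac{(\Delta^{\mathbf s}_x)^2}{\underline\nu_x}\lesssim\frac{S^d}{\theta}\,D(\mathcal P_{\mathbf s}).$$

A fine partition can hide more discrepancy from Check, but its pieces have smaller weights. Lemma 4.1(c) balances these two effects.

**Lemma 5.3.** *If every family checked by Algorithm 2 is quiet, then $|\mathbb E_\lambda\varphi-\mathbb E_\mu\varphi|<1/4$ for every invariant $\varphi$.*

## 6 FINAL SAMPLE COMPLEXITY BOUND

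### 6.1 Removing the Regularity Assumption

**Lemma 6.1.** *Let $\min\{k,m^2\}\le\kappa\le m^2$. From $O(m\sqrt\kappa\,\ell)$ samples, one can construct a channel that acts independently on each coordinate, together with rate estimates. With probability at least $0.95$, both of the following hold for the image of $p$ under this channel.*

*(a) Assumption 3.1 is satisfied.*

*(b) If the original distribution is $n$-detectable, some invariant $\varphi$ has $\mathbb E_\lambda\varphi-\mathbb E_\mu\varphi\ge1/4$.*

Such a channel maps product distributions to product distributions. The final test applies it to every sample and then runs Algorithm 2. Appendix A.7 completes the proof of Theorem 1.4.

### 6.2 Discussion

**Larger alphabets.** When $k^d>n^{(d+1)/3}$, we do not determine the exponent. For two variables on unrestricted alphabets, it lies between $4/3$ and $7/3$. One source of loss is that condition (2) measures the cost of a swap as if all other names were known.

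**Logarithmic factors.** We have not optimized these. The lower bound has none.

## 7 RUNNING TIME

After pooling, the table has $O(m^{2d})$ cells. There are $O(m^{2d})$ fibers and $(S+1)^d$ partitions, and each call to Check evaluates an explicit sum. For fixed $d$, the running time is polynomial in $n$, whatever the alphabet. The involutions and the array $\bar\lambda$ occur only in the analysis.

## 8 EXTENSIONS

The test can be run without knowing $n$, as in the tracking model of Blanc et al. (2025). Let $U(n,k)$ denote the upper bound in Theorem 1.4.

**Corollary 8.1.** *For each $\delta\in(0,1/3)$, there is a sequential test with the following properties. It ever rejects a product distribution with probability at most $\delta$. For every sufficiently large $n$, it rejects an $n$-detectable distribution within $O\big(U(n,k)\log\frac{\log n}{\delta}\big)$ samples with probability at least $1-\delta$.*

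## 9 CONCLUSION

On tables with at most $n^{(d+1)/3}$ cells, knowing the distribution saves a symmetric independence test a factor $\widetilde\Theta(\min\{k,n^{1/3}\}^{d/2})$ in the worst case. Recognizing symbols by their frequencies already achieves this saving. Whether the same formula holds for all larger tables remains open.

## References

- J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan. Competitive closeness testing. *COLT*, 2011.
- J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, A. T. Suresh. Competitive classification and closeness testing. *COLT*, 2012.
- J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015.
- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, P. White. Testing random variables for independence and identity. *FOCS*, 2001.
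- G. Blanc, C. L. Canonne, E. Waingarten. Instance-optimal uniformity testing and tracking. arXiv:2508.02637, 2025.
- S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- I. Diakonikolas, D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.
- J. Seyfried, S. Sen, M. Tomamichel. Testing (conditional) mutual information. *COLT*, 2025.
- Y. Zhou, E. Price, T. Nguyen. Near-polynomially competitive active logistic regression. *AISTATS*, 2025.

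## A PROOFS FOR THE UPPER BOUND

### A.1 Proof of Lemma 3.2

Write $e_R=L\Delta(R)$ and $a_R=L\mu(R)$. Assumption 3.1 gives $u_R\asymp a_R+b^{-1/2}$.

For independent $U\sim\mathrm{Poi}(\alpha)$ and $V\sim\mathrm{Poi}(\beta)$, the variable $(U-V)^2-U-V$ has mean $(\alpha-\beta)^2$ and variance $2(\alpha+\beta)^2+4(\alpha+\beta)(\alpha-\beta)^2$. Hence $M:=\mathbb EZ=\sum_Re_R^2/u_R$, and
$$\operatorname{Var}Z\lesssim\sum_R\frac{a_R^2+e_R^2+a_Re_R^2+|e_R|^3}{u_R^2}\lesssim b+\sqrt b\,M+b^{1/4}M^{3/2}.$$
The last term uses $|e_R|^3/u_R^2\le b^{1/4}(e_R^2/u_R)^{3/2}$.

If $p=q$, then $M=0$ and $\operatorname{Var}Z\lesssim b$. If $M\ge C_0\sqrt b$, then $\operatorname{Var}Z\lesssim M^2/\sqrt{C_0}$. For large $C_0$, Chebyshev's inequality shows that one run is correct with probability at least $3/4$ in both cases. The majority vote reduces the error to $m^{-3d}$.

It remains to show that $M<C_0\sqrt b$ makes $\mathcal R$ quiet. By homogeneity, $LD(\mathcal R)=\sum_R\psi(e_R,a_R)$. Terms with $|e_R|\le b^{-1/2}$ contribute at most $\sqrt b$ in total. The other terms have $u_R\lesssim a_R+|e_R|$, so they contribute $O(M)$. ∎

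### A.2 Proof of Lemma 4.1

Both loops have length $O(\ell)$, so $S\lesssim\ell^2$. The $(j+1)$-bands refine the $j$-bands. Thus, while level $j$ is processed, each cluster lies in one $j$-band.

Estimates within a band differ by a factor of at most $2$, and each estimate is within a factor $2$ of its rate. Together with the definition of the singleton bands, this gives (a).

Within a $j$-band, the values $\sqrt{\hat\rho}$ differ by at most $2^{-j}$. Each is within $\kappa^{-1/4}\le\sqrt{w_*}\lesssim2^{-j}$ of $\sqrt\rho$. This gives (b).

In (c), the bounds on $w_s$ follow from the choice of $j_*$. A stage of level $j_*$ has $w_s\sqrt{|\mathcal P_s|}\lesssim w_*\sqrt\kappa=\sqrt B$.

For the other stages, we count bands. At most $2m^{1/3}$ symbols have $\hat\rho\ge m^{2/3}$. The remaining estimates lie in $[c/m,m^{2/3}]$, and the two rounding rules cut this interval at $O(2^jm^{1/3}+\ell)$ points. So there are $O(2^jm^{1/3})$ nonempty $j$-bands.

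When level $j$ ends, each $j$-band holds at most one cluster of each size, hence $O(\ell)$ clusters. A stage of level $j<j_*$ comes after the end of level $j+1$, so $|\mathcal P_s|\lesssim2^jm^{1/3}\ell$. The same bound holds for $s=S$ with $j=0$. Therefore
$$w_s\sqrt{|\mathcal P_s|}\lesssim4^{-j}2^{j/2}\sqrt{m^{1/3}\ell}\le\sqrt{B\ell}.\qquad∎$$

### A.3 Proof of Lemma 5.1

**Splitting the table.** Write $G=G^0+G^1$, where $G^0$ and $G^1$ are independent Poisson tables with rates $\underline\nu/2$ and $\nu^1=\nu-\underline\nu/2$. Define
$$\Psi_x(g)=\mathbb E\big[\varphi(G^0+g+\mathbf1_x)-\varphi(G^0+g)\big].$$
Then $\Psi_x=\mathbb E\Psi_x(G^1)$. By Lemma C.1(c), for every table $g$,
$$\sum_x\underline\nu_x\Psi_x(g)^2\le2. \tag{4}$$
If $0\le z\le\min(a,b)/2$, then $|\sqrt{a-z}-\sqrt{b-z}|\le\sqrt2\,|\sqrt a-\sqrt b|$. Since $\underline\nu$ is constant on orbits, (2) also holds for $\nu^1$.

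**One orbit.** By antisymmetry, $E$ vanishes outside the orbits of size $2^{|I|}$. Fix such an orbit $O$, with representative $x$.

For $i\in I$, let $t_i$ be the single transposition of the symbols $x_i$ and $\sigma_ix_i$ in coordinate $i$. It acts on cells and on tables. Put $t_K=\prod_{i\in K}t_i$ and
$$f_O(g)=\sum_{K\subseteq I}(-1)^{|K|}\Psi_{t_Kx}(g).$$
Each $t_i$ preserves $\varphi$. It also preserves $\underline\nu$, and hence the law of $G^0$. Thus $\Psi_{t_iy}(t_ig)=\Psi_y(g)$, which gives
$$f_O(t_ig)=-f_O(g). \tag{5}$$
We claim that
$$\big(\mathbb Ef_O(G^1)\big)^2\lesssim\omega_I\,\mathbb Ef_O(G^1)^2. \tag{6}$$

For $J\subseteq I$, let $V_J$ be the set of cells $y$ such that $\{i\in I:y_i\in\{x_i,\sigma_ix_i\}\}=J$. These sets partition the cells. On $V_J$, the map $t_i$ acts as $\sigma_i$ if $i\in J$, and as the identity otherwise. The mass function of $G^1$ factors as $\prod_JA_J$, where $A_J$ is the law of the entries in $V_J$.

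For $J\ne\emptyset$, define
$$A_J^0=\min_{K\subseteq J}A_J\circ t_K.$$
This function is at most $A_J$ and is preserved by every $t_i$.

The set $V_J$ is covered by $2^{|J|}$ of the fibers in (2). By the triangle inequality, $\sum_{y\in V_J}(\sqrt{\nu^1_y}-\sqrt{\nu^1_{t_Ky}})^2\lesssim\omega_J$ for every $K\subseteq J$. Summing over the possible entries in $V_J$ and using Lemma C.1(a), we obtain
$$\sum\frac{(A_J-A_J^0)^2}{A_J}\le4\sum\Big(\sqrt{A_J}-\sqrt{A_J^0}\Big)^2\le4\sum_{K\subseteq J}H^2(A_J,A_J\circ t_K)\lesssim\omega_J. \tag{7}$$

Now substitute $A_J=A_J^0+(A_J-A_J^0)$ for every nonempty $J$. This writes $\mathbb Ef_O(G^1)$ as a sum, over collections $\mathcal J$ of nonempty subsets of $I$, of the terms $\sum_gf_O(g)W_{\mathcal J}(g)$, where
$$W_{\mathcal J}=A_\emptyset\prod_{J\in\mathcal J}(A_J-A_J^0)\prod_{J\notin\mathcal J,\ J\ne\emptyset}A_J^0 .$$
There are two cases.

- Some $i\in I$ belongs to no member of $\mathcal J$. Then $t_i$ preserves $W_{\mathcal J}$, and the term is zero by (5).
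- The members of $\mathcal J$ cover $I$. Cauchy–Schwarz bounds the square of the term by $\mathbb Ef_O(G^1)^2\cdot\sum_gW_{\mathcal J}^2/\prod_JA_J$. The last sum factors over $J$. By (7) and $\sum(A_J^0)^2/A_J\le1$, it is $O(\prod_{J\in\mathcal J}\omega_J)$. This is $O(\omega_I)$ because all $\omega_i\le1$.

The number of collections depends only on $d$, so (6) follows.

**Summing over orbits.** Let $E_O$ and $\underline\nu_O$ be the values at the representative of $O$. Then $\langle E,\Psi\rangle=\sum_OE_O\,\mathbb Ef_O(G^1)$. By Cauchy–Schwarz and (6),
$$\langle E,\Psi\rangle^2\lesssim\omega_I\Big(\sum_O\frac{E_O^2}{\underline\nu_O}\Big)\,\mathbb E\sum_O\underline\nu_Of_O(G^1)^2.$$
Since $f_O(g)^2\le2^{|I|}\sum_{y\in O}\Psi_y(g)^2$, inequality (4) bounds the last expectation by $2^{|I|+1}$. ∎

### A.4 Proof of Lemma 5.2

By Lemma 4.1(a), $\mu$ varies by a factor of at most $8^d$ within any part of any $\mathcal P_{\mathbf t}$. In particular,
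$$\Pi_{\mathbf t}\mu\le8^d\mu. \tag{8}$$

**The denominators.** By (8) and the choice of $\gamma$,
$$\bar\lambda\ge\tfrac12\mu+\gamma\sum_{\mathbf t}\Pi_{\mathbf t}\lambda. \tag{9}$$
Thus $\nu\ge\theta\bar\lambda>0$.

Fix $\mathbf s$, and put $s_i^+=\min\{s_i+1,S\}$. Each orbit lies in one part of $\mathcal P_{\mathbf s^+}$. On that orbit, $\Pi_{\mathbf s^+}\lambda$ is constant and equals the average of $\Pi_{\mathbf s}\lambda$. So it is at least $2^{-d}$ times each value of $\Pi_{\mathbf s}\lambda$ there. Since $|\Pi_{\mathbf s}\Delta|\le\Pi_{\mathbf s}\lambda+8^d\mu$, inequality (9) gives
$$\underline\nu_x\gtrsim\theta S^{-d}\big(\mu_x+|(\Pi_{\mathbf s}\Delta)_x|\big).$$
On each orbit, $\Delta^{\mathbf s}$ is an orthogonal projection of $\Pi_{\mathbf s}\Delta$, and $\underline\nu$ is constant. Using (8) once more,
$$\sum_x\frac{(\Delta_x^{\mathbf s})^2}{\underline\nu_x}\le\sum_x\frac{(\Pi_{\mathbf s}\Delta)_x^2}{\underline\nu_x}\lesssim\frac{S^d}\theta\sum_x\psi\big((\Pi_{\mathbf s}\Delta)_x,(\Pi_{\mathbf s}\mu)_x\big)=\frac{S^d}\theta D(\mathcal P_{\mathbf s}).$$
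The equality holds because $\psi$ is homogeneous of degree one.

**Condition (2).** Put $F_y=\psi(\Delta_y,\mu_y)$. Consider a $J$-fiber with $|J|=j\ge1$. It is quiet and has $O(\kappa^{d-j})$ cells, so
$$\sum_{y_J=x_J}F_y\lesssim\frac{\kappa^{(d-j)/2}}{B^{d/2}}=\kappa^{\frac{d(1-j)-j}{2d+2}}\le w_*^{\,j}. \tag{10}$$
Each $J$-fiber sum of $\Pi_{\mathbf t}F$ is an average of $J$-fiber sums of $F$. So (10) holds for $\Pi_{\mathbf t}F$ too.

On both segments, $\nu-\mu=\sum_{\mathbf t}\alpha_{\mathbf t}\Pi_{\mathbf t}\Delta$ with $\alpha_{\mathbf t}\ge0$ and $\sum\alpha_{\mathbf t}\le1$. Lemma C.2 and (8) give, entry by entry,
$$(\sqrt\nu-\sqrt\mu)^2\le2\sum_{\mathbf t}\alpha_{\mathbf t}\psi(\Pi_{\mathbf t}\Delta,\mu)\lesssim\sum_{\mathbf t}\alpha_{\mathbf t}\psi(\Pi_{\mathbf t}\Delta,\Pi_{\mathbf t}\mu)\le\sum_{\mathbf t}\alpha_{\mathbf t}\Pi_{\mathbf t}F.$$
For $J\subseteq I$, every $J$-fiber sum of $(\sqrt\nu-\sqrt\mu)^2$ is therefore $O(w_*^{|J|})=O(\omega_J)$.

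Finally, let $i$, $J$ and $x_J$ be as in (2). The product form of $\mu$ and Lemma 4.1 give
$$\sum_{y_J=x_J}\big(\sqrt{\mu_y}-\sqrt{\mu_{\sigma_iy}}\big)^2=\big(\sqrt{\rho_i(x_i)}-\sqrt{\rho_i(\sigma_ix_i)}\big)^2\prod_{j\in J\setminus\{i\}}\frac{\rho_j(x_j)}m\lesssim\omega_i\,m^{-(|J|-1)/3}.$$
This is $O(\omega_J)$ because $m^{-1/3}\le w_*$. The triangle inequality through $\sqrt{\mu_y}$ and $\sqrt{\mu_{\sigma_iy}}$ now proves (2). ∎

### A.5 Proof of Lemma 5.3

Consider either segment $\nu=\nu(\theta)$ of Lemma 5.2. Lemmas 5.1 and 5.2, together with $w_S=1$, give
$$\langle\Delta^{\mathbf s},\Psi\rangle^2\lesssim\frac{S^d}{\theta}D(\mathcal P_{\mathbf s})\prod_iw_{s_i}\lesssim\frac{S^d}{\theta L}\sqrt{|\mathcal P_{\mathbf s}|}\prod_iw_{s_i}\lesssim\frac{S^d(B\ell)^{d/2}}{\theta L}.$$
The second step uses quietness, and the third applies Lemma 4.1(c) in each coordinate.

By (3), $d\nu/d\theta$ is a combination of the $(S+1)^d$ pieces $\Delta^{\mathbf s}$ with coefficients in $[-1,1]$. Lemma C.1(b) and $S\lesssim\ell^2$ then give
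$$\Big|\frac d{d\theta}\mathbb E_{\nu}\varphi\Big|\lesssim\sqrt{\frac{S^{3d}(B\ell)^{d/2}}{\theta L}}\lesssim\sqrt{\frac{B^{d/2}\ell^{7d}}{\theta L}}.$$
Integrate over $\theta\in(0,1]$. If the constant in $L$ is large enough, both $\mathbb E_\lambda\varphi$ and $\mathbb E_\mu\varphi$ are within $1/10$ of $\mathbb E_{\bar\lambda}\varphi$. ∎

### A.6 Proof of Lemma 6.1

Set $\eta=1/(100\,d\,m\sqrt\kappa)$, so that $\log(1/\eta)\lesssim\ell$. Draw $C\ell/\eta$ samples. In each coordinate, *keep* the symbols whose empirical frequency is at least $\eta$. There are at most $\min\{k,1/\eta\}\lesssim\kappa$ of them.

The symbols of probability below $\eta/2$ can be packed greedily into $O(1/\eta)$ groups of mass at most $\eta/2$. Apply a Chernoff bound to these groups and to the symbols of probability above $2\eta$. With probability at least $0.99$, every kept symbol has probability at least $\eta/2$, and every other symbol has probability at most $2\eta$. Condition on this event.

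The channel replaces each symbol that was not kept by $*$. It also replaces each occurrence of a kept symbol by $*$ independently with probability $\eta$. Every output symbol then has probability $v\ge\eta/4$, and so has rate $\gtrsim1/\sqrt\kappa$.

Use $C\ell/\eta$ fresh samples to estimate these probabilities. By Bernstein's inequality, with probability at least $0.99$ all estimates satisfy $|\hat v-v|\le\sqrt{\eta v}/4$. This implies $|\hat v-v|\le v/2$ and $m(\sqrt{\hat v}-\sqrt v)^2\le m\eta\le\kappa^{-1/2}$. Part (a) follows.

For (b), first extend the oracle to tables: order the samples at random and use the first $n$, accepting if there are fewer. Since $\Pr[\mathrm{Poi}(m)\ge n]\ge0.99$, its rejection probabilities under $mp$ and $mq$ differ by at least $0.33$.

Given an output table, replace the occurrences of $*$ in each coordinate by distinct symbols that were not kept. Apply the oracle to the result, and accept if there are too few such symbols. This defines an invariant function $\varphi$.

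The reconstructed table is a relabeling of the original one unless a kept symbol was erased or another symbol occurred twice. In one coordinate, and under either distribution, the probability of this is at most
$$m\eta+\tfrac12m^2\min\{4k\eta^2,\,2\eta\}\le0.02/d.$$
We use the first term of the minimum when $\kappa\ge k$, and the second when $\kappa=m^2$. Hence $\mathbb E_\lambda\varphi-\mathbb E_\mu\varphi\ge0.33-0.04>1/4$. ∎

### A.7 Proof of Theorem 1.4

Take $\kappa=\min\{\max\{k,m^{(d+1)/(3d)}\},m^2\}$. Apply Lemma 6.1, then Algorithm 2. There are $O(m^{2d})$ calls to Check. With probability at least $0.9$, the conclusions of Lemma 6.1 hold and every call behaves as in Lemma 3.2.

On this event, a product distribution is accepted. If $p$ is $n$-detectable, Lemmas 6.1(b) and 5.3 show that some checked family is not quiet, so $p$ is rejected.

Since $\sqrt\kappa\le B^{d/2}$, the expected number of samples is $O(mB^{d/2}\ell^{7d+1})$. Stopping at $100$ times the expectation adds at most $0.01$ to the error. Our choice of $\kappa$ gives
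$$B\lesssim\min\big\{n^{1/3}+k^{d/(d+1)},\ n^{2d/(d+1)}\big\}.$$
This proves two of the three upper bounds.

The remaining bound matters only when $k\le m^2$. In that case take $\kappa=k$ and use the test of Section 3.1, with (1) in place of Lemma 5.3. It uses $O(mk^{d/2}\ell)$ samples.

The lower bound is Proposition B.1. ∎

### A.8 Proof of Corollary 8.1

Let $j_0$ be a large constant. For $j=j_0,j_0+1,\dots$, run the test with parameter $2^j$ on fresh samples. Use a majority of $O(\log(j/\delta))$ repetitions to reduce its error to $\delta/(2j^2)$, and stop at the first rejection. A union bound proves the claim for product distributions.

An $n$-detectable distribution is $2^j$-detectable for $j=\lceil\log_2n\rceil$, so it is rejected by the end of that round with probability at least $1-\delta$. Since $2U(n,k)\le U(2n,k)\lesssim U(n,k)$, the total cost is of the order of the last round. ∎

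## B PROOF OF EXAMPLE 1.3

**Proposition B.1.** $N_d(n,k)\gtrsim n\min\{k,n^{1/3}\}^{d/2}$.

*Proof.* Put $n'=\lfloor n/(d+2)\rfloor$. Let $h$ be the largest even integer that is at most both $k$ and $(n'/(1600d^2))^{1/3}$. On $[h]$, define $\pi(a)=(h+a)^2/W$, where the normalizer satisfies $W\le4h^3$. Then $\pi(a)\ge1/(4h)$.

Divide $[h]^d$ into blocks of side $2$, and give each block $Q$ a sign $z_Q$. For $x\in Q$, put $\xi_x=z_Q(-1)^{x_1+\dots+x_d}$. Define
$$q=\pi^{\otimes d},\qquad p_z=q+\varepsilon\xi,\qquad\varepsilon=\frac{16}{h^d\sqrt{n'}}.$$
For large $n$ we have $\varepsilon\le(4h)^{-d}$. Thus $p_z$ is a distribution, and each of its marginals is $\pi$.

**Every $p_z$ is $n$-detectable.** Use $n'$ samples to count the symbols of each coordinate. Give a symbol with count $K$ the name $a\in[h]$ that minimizes $|\sqrt K-\sqrt{n'\pi(a)}|$, taking the smallest in a tie. Write $\hat x$ for the cell $x$ after renaming.

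Use the remaining samples to obtain $n'$ draws from the joint distribution and $n'$ draws from the product of its marginals. Let $T$ be the average of $\xi_{\hat x}$ over the first set minus its average over the second. Reject if $T\ge\varepsilon h^d/4$. Names depend only on counts, so this test is symmetric.

Given the names, $T$ has variance at most $4/n'$. It therefore deviates from its mean by $\varepsilon h^d/4$ or more with probability at most $1/4$. Under any product distribution its mean is zero, so the test is valid.

Under $p_z$, the count $K$ of the symbol $a$ satisfies
$$\mathbb E\big(\sqrt K-\sqrt{n'\pi(a)}\big)^2\le\frac{\operatorname{Var}K}{n'\pi(a)}\le1.$$
The values $\sqrt{n'\pi(a)}$ are spaced $\sqrt{n'/W}\ge20d$ apart. So each symbol is misnamed with probability at most $1/(100d^2)$.

By Markov's inequality and a union bound, with probability at least $0.96$ every coordinate has at most a $1/(4d)$ fraction of misnamed symbols. At least $3/4$ of the cells are then named correctly, and the conditional mean of $T$ is $\varepsilon\sum_x\xi_x\xi_{\hat x}\ge\varepsilon h^d/2$. The test rejects with probability at least $0.96-0.25>2/3$.

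**One test for all $z$ needs more samples.** Let $P$ be the average of $p_z^{\otimes N}$ over uniform independent signs. Put
$$\beta_Q=\varepsilon^2\sum_{x\in Q}\frac1{q_x}\lesssim\frac1{nh^d}.$$
For independent sign vectors $z,z'$,
$$1+\chi^2(P\,\|\,q^{\otimes N})=\mathbb E\Big(1+\sum_Qz_Qz'_Q\beta_Q\Big)^N\le\prod_Q\cosh(N\beta_Q)\le\exp\Big(\frac{CN^2}{n^2h^d}\Big).$$
A valid test that rejects every $p_z$ with probability $2/3$ forces $\mathrm{TV}(P,q^{\otimes N})\ge1/3$, and hence $\chi^2\ge4/9$. Therefore $N\gtrsim nh^{d/2}$. ∎

## C AUXILIARY LEMMAS

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and recall that $\mathrm{TV}\le H$.

**Lemma C.1.** *For Poisson tables with finitely many cells, and $\varphi$ with values in $[0,1]$:*

*(a) $H^2(\mathrm{Poi}(\nu),\mathrm{Poi}(\nu'))\le\sum_x(\sqrt{\nu_x}-\sqrt{\nu'_x})^2$.*

*(b) $\partial\,\mathbb E_\nu\varphi/\partial\nu_x=\Psi_x$.*

*(c) $\sum_x\nu_x\Psi_x^2\le1$.*

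*Proof.* The left side of (a) equals $2-2\exp(-\frac12\|\sqrt\nu-\sqrt{\nu'}\|_2^2)$. Part (b) follows by differentiating the Poisson mass function. For (c), the variables $(G_x-\nu_x)/\sqrt{\nu_x}$ are orthonormal, and their inner products with $\varphi$ are $\sqrt{\nu_x}\,\Psi_x$. Bessel's inequality applies. ∎

**Lemma C.2.** *On $a>0$, the function $\psi(e,a)$ is jointly convex and homogeneous of degree one. If $e\ge-a$, then $(\sqrt{a+e}-\sqrt a)^2\le2\psi(e,a)$.*

*Proof.* The function $\psi$ is the perspective of the convex function $z^2/(1+|z|)$. For the inequality, the left side equals $e^2/(\sqrt{a+e}+\sqrt a)^2$. This denominator is at least $2a+e\ge(a+|e|)/2$. ∎
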